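# Dataset Size for Contextual Chance-Constrained Programs with Many Features: A Square-Root Threshold and the Price of Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many data points are needed, in the worst case, to solve a contextual chance-constrained program with $d$ features and $N$ decisions. The features are uniform on the unit cube, and the conditional reliability of each decision is Lipschitz for the Euclidean norm. A method must be feasible and nearly optimal at a new random feature vector, with a fixed small tolerance and failure probability. We prove that a dataset of size subexponential in $d$ suffices if and only if $\log N=o(\sqrt d)$. For binary programs, the curse of dimensionality thus begins at about $\sqrt d$ decision variables. A sample average approximation with explicit signed weights attains this threshold. We then fix a sufficiently large $N$ and let $d$ grow. Among weights that do not depend on the responses, nonnegative weights need exponentially many data points, and the best real weights need $d^{\Theta(\log^2N)}$. Methods that make polynomially many statistical queries face an exponent of the same order. In contrast, $d^{O(\log N)}$ data points suffice when computation is unrestricted.

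**Keywords:** Chance constraints, Data-driven optimization, Sample complexity, Statistical queries

## 1 Introduction

A chance constraint that holds on average over past conditions may fail under the conditions observed today. A utility that schedules reserves, for instance, wants to meet demand with high probability given the current weather, prices, and calendar. Contextual chance-constrained programming expresses this requirement by conditioning the constraint on a vector of features. Each added feature makes the model more relevant, but also makes it harder to find comparable situations in the data. In this paper, we ask how many data points the model needs when the features are numerous.

A standard approach to contextual optimization reweights past observations according to their features [2, 3]. Rahimian and Pagnoncelli [27] formulated the contextual chance-constrained model and extended the sample average approximation (SAA) theory of [22] to weights obtained from nearest neighbors, trees, and forests. They gave dataset sizes that suffice for feasibility and for a bound on the optimal value. All of these sizes are exponential in the number $d$ of features, and they come without lower bounds. Recent work studies distributionally robust versions of the model [29], or imposes the constraint only on average over the features [20].

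Exponential dependence on $d$ is commonly attributed to the minimax rate of nonparametric regression, see [13] and [10, Remark 9]. That rate concerns a fixed dimension and a vanishing tolerance. At a fixed tolerance, one Lipschitz function can be approximated in mean square by a polynomial whose degree does not depend on $d$. See [15] for the cube, and [4] for learning and entropy bounds under log-concave measures. An optimizer, however, must compare $N$ decisions at the same feature vector. The mean-square theory and a union bound give a degree proportional to $N$, which is exponential in the number $d_u$ of decision variables.

Our first contribution is to identify the dimension that governs the problem. We assume uniform features on $[0,1]^d$ and $L$-Lipschitz conditional reliabilities, and we evaluate the decision at a new random feature vector. For a small tolerance $\kappa$ and failure probability $\rho$, let

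$$\ell:=\log(N/\rho),\qquad K:=(L\ell/\kappa)^2. \tag{1}$$

We show that every method needs $e^{\Omega(\min\{d,K\})}$ data points in the worst case. We also construct signed weights for which $\binom{d+\lceil32K\rceil}{d}$ data points suffice, up to a factor $O(N/(\rho\kappa^2))$. For $N=2^{d_u}$, the effective dimension is therefore $\min\{d,d_u^2\}$, up to logarithmic factors and this prefactor. The lower bound also holds for linear programs with a joint chance constraint.

Our second contribution is a comparison of methods when $K$ is a sufficiently large constant and $d\to\infty$. Nonnegative weights that ignore the responses, which include all those analyzed in [27], need $e^{\Omega(d)}$ data points. Arbitrary real weights that ignore the responses need $d^{\Theta(K)}$. An exponent of the same order governs methods that make polynomially many statistical queries [17]. Yet an unrestricted method needs only $O(d^{\lceil 3K/\ell\rceil})$ data points. For binary programs, the exponent is thus quadratic in $d_u$ for weighted averages and statistical queries, and at most linear in $d_u$ in principle. To our knowledge, the threshold and this gap are new. These results describe orders of growth, and the constants in our lower bounds are too poor for numerical use.

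Several tools are borrowed. Smoothing a function and then truncating its spectrum is the method of [18], and our tail estimate uses the Maurey–Pisier argument [26]. Functions without low-order interactions have long been built from linear codes [5] and used in query lower bounds [6]. Hiding a function in random directions follows [9], and our second-moment calculations follow [11, 19]. The decomposition of polynomials into nearly Gaussian pieces, which we adapt to the cube, comes from [7, 14, 16].

The paper is organized as follows. Section 2 recalls the model. Section 3 defines the minimum dataset size and presents the example behind our main lower bounds. Section 4 gives the bounds that hold in every dimension, and Section 5 compares methods as $d\to\infty$. Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and all Lipschitz constants refer to it. The $L_p$ norm under the uniform distribution is $\|\cdot\|_p$. The standard normal distribution function is $\Phi$, and clip denotes projection onto $[0,1]$.

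## 2 Background on Contextual Chance-Constrained Programming

Let $\mathcal U$ be a set of $N$ decisions, $f:\mathcal U\to\mathbb R$ a cost, and $G(u,y)$ a measurable constraint function. The *reliability* of $u$ at the feature vector $x$ is

$$h_u(x):=P\{G(u,Y)\le0\mid X=x\}.$$

The problem of [27] at level $\epsilon$ is

$$z^*_\epsilon(x)=\min\{f(u): u\in\mathcal U,\ h_u(x)\ge\epsilon\}, \tag{C-CCP}$$

where the minimum of the empty set is $+\infty$. Given i.i.d. observations $(X^i,Y^i)$, $i\in[n]$, put $Z^i(u):=\mathbb 1\{G(u,Y^i)\le0\}$. The data-driven approximation with weights $W^i_n(x)$ and level $\alpha$ is

$$\min\Big\{f(u): u\in\mathcal U,\ M_n(u;x):=\sum_{i\in[n]}W_n^i(x)Z^i(u)\ge\alpha\Big\}. \tag{DDC-CCP}$$

We say that $u$ is *accepted* if $M_n(u;x)\ge\alpha$. Ties in cost are broken in a fixed order. If nothing is accepted, the answer is the symbol $\bot$, with $f(\bot)=+\infty$ and $h_\bot=1$. One may also read $\bot$ as a safe decision that costs more than all the others.

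## 3 The Minimum Dataset Size

We make two assumptions throughout. The first is the setting in which [27, Lemmas 3 and 4] analyzes trees and forests, with the Euclidean norm.

**Assumption 1.** *$X$ is uniform on $[0,1]^d$, and $h_u$ is $L$-Lipschitz for every $u\in\mathcal U$.*

**Assumption 2.** *$0<\kappa\le L$, $\ 3\kappa\le\epsilon\le1-\kappa$, and $0<\rho\le1/8$.*

**Definition 1.** *A method is a possibly randomized rule that knows $f$, $G$, and the parameters. It receives the data and an independent feature vector $X$, and returns $\hat u\in\mathcal U\cup\{\bot\}$. It succeeds if*

$$h_{\hat u}(X)\ge\epsilon\quad\text{and}\quad f(\hat u)\le z^*_{\epsilon+\kappa}(X).$$

*It is valid if it succeeds with probability at least $1-\rho$ on every instance satisfying Assumption 1. We let $n^*$ be the smallest positive $n$ for which a valid method exists.*

The probability includes the draw of $X$. Guarantees for almost every $x$, as in [27], imply guarantees of this kind by integration, so our lower bounds apply to them. Our upper bounds do not give guarantees for every $x$.

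**Definition 2.** *A weight method solves (DDC-CCP) with real weights and a level that may depend on $X,X^1,\dots,X^n$ and on independent randomness, but not on $Y^1,\dots,Y^n$. We let $n_{\rm w}$ be the minimum dataset size of a valid weight method, and $n_+$ that of a valid weight method with nonnegative weights.*

The weights need not sum to one. Definition 2 covers nearest neighbors, kernels, local polynomials, and kernel ridge regression with fixed tuning, as well as the trees and forests analyzed in [27].

**Definition 3.** *A statistical-query method with tolerance $\tau$ sees the new feature vector but no data. It adaptively submits functions $\psi(x,y)\in[-1,1]$ and receives their expectations up to an error of at most $\tau$. It is valid if it meets the requirement of Definition 1 for all such answers.*

An empirical mean needs about $\tau^{-2}$ data points to answer one query. Table 1 summarizes our results.

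Table 1: Worst-case dataset sizes. The last four rows concern $d\to\infty$ with all other parameters fixed, and their lower bounds assume $K\ge K_0:=2\cdot10^9$.

| Methods | Dataset size | Theorem |
|---|---|---|
| Signed weights, every $d$ | $n_{\rm w}=O\big(\frac{N}{\rho\kappa^2}\binom{d+\lceil32K\rceil}{d}\big)$ | 1 |
| All methods, every $d$ | $n^*\ge c\,e^{c\min\{d,K\}}$ | 2 |
| Nonnegative weights | $n_+\ge e^{\Omega(d)}$ | 3 |
| Real weights | $n_{\rm w}=d^{\Theta(K)}$ | 4 |
| Polynomially many queries | $\tau^{-2}=d^{\Theta(K)}$ | 5 |
| All methods | $n^*=O(d^{\lceil3K/\ell\rceil})$ | 6 |

In the lower bounds we specify only the functions $h_u$. The instance is then $G(u,y)=1-y_u$, where $Y\in\{0,1\}^{\mathcal U}$ has conditionally independent coordinates with means $h_u(X)$. The cost is arbitrary. When $\mathcal U=\{0,1\}^{d_u}$, this is the joint linear constraint $\sum_l|u_l-v_l|\ge1-Y_v$, $v\in\mathcal U$.

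### 3.1 Motivating Example: A Reliability Function Built from a Code

Consider a Lipschitz function that contains only interactions among $\Omega(m)$ features. If its tails were Gaussian, a deviation of size $\kappa$ would have probability $e^{-\Omega(m\kappa^2/L^2)}$. The next lemma shows that the probability can be as large as $e^{-O(\sqrt m\,\kappa/L)}$. With $N$ decisions, deviations of probability $\rho/N$ matter, and this leads to $m\asymp K$.

**Lemma 1.** *Let $m$ be an integer with $102^2\le m\le K/10^5$. There are a partition of $[-1,1]^m$, up to null sets, into at least $2^{m/2}$ cells of equal volume, and a function $\Delta:[-1,1]^m\to[0,2\kappa]$, such that:*

*(i) Multiplying $\Delta$ by an arbitrary sign on each cell gives an $(L/8)$-Lipschitz function.*

*(ii) The core $\{\Delta=2\kappa\}$ has uniform probability $\delta\ge\max\{e^{-102\sqrt m},\,4\rho/N\}$.*

*(iii) For one choice of signs, the resulting function $H$ has a symmetric distribution. Moreover, its integral over the coordinates outside $T$ vanishes identically for every $T\subset[m]$ with $|T|\le m/10$.*

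*Proof.* A Hamming ball of radius $m/10$ in $\mathbb F_2^m$ has at most $2^{0.47m}$ points. Let $\mathcal C$ be a maximal linear code with minimum distance greater than $m/10$. By maximality, the balls around $\mathcal C$ cover $\mathbb F_2^m$, so $|\mathcal C|\ge2^{0.53m}$. The balls around the dual code $\mathcal C^\perp$ then contain at most $2^{0.94m}$ points. Choose $a$ outside them, and put $\chi(c)=(-1)^{a\cdot c}$.

If $|T|\le m/10$, some $c\in\mathcal C$ vanishes on $T$ and has $\chi(c)=-1$. Otherwise, $a$ would be orthogonal to $\{c\in\mathcal C:c_T=0\}$, and hence would differ from an element of $\mathcal C^\perp$ only on $T$.

Now identify $\mathcal C$ with a multiplicative subgroup of $\{-1,1\}^m$. Let $V_c\subset\mathbb R^m$ be the Voronoi cell of $c$. It is convex and contains the ball of radius $\sqrt{m/10}$ around $c$. The group acts by sign changes and permutes the cells transitively, so their intersections with the cube have equal volume. Define

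$$\Delta(z):=\min\Big\{2\kappa,\ \frac L8\operatorname{dist}\Big(z,\bigcup_c\partial V_c\Big)\Big\}.$$

A segment joining two cells meets a boundary, where $\Delta=0$. This proves (i).

Put $\eta=16\sqrt{10}\,\kappa/(L\sqrt m)\le1/2$. For $z\in V_c\cap[-1,1]^m$, the point $(1-\eta)z+\eta c$ lies in the cube. By convexity, the ball of radius $16\kappa/L$ around it lies in $V_c$, so the point belongs to the core. Hence

$$\delta\ge(1-\eta)^m\ge\exp\{-102\kappa\sqrt m/L\}.$$

The right-hand side is at least $e^{-102\sqrt m}$. Since $m\le K/10^5$ and $e^\ell\ge8$, it is also at least $e^{-\ell/3}\ge4\rho/N$.

Finally, let $H=\chi(c)\Delta$ on $V_c$. Then $H(cz)=\chi(c)H(z)$ for $c\in\mathcal C$. The codeword found above fixes the coordinates in $T$ and reverses the sign of $H$, which proves (iii). □

## 4 Finite Dataset Guarantees in Every Dimension

### 4.1 Signed Weights

The functions $c_\nu(x)=\prod_{l:\nu_l\ne0}\sqrt2\cos(\pi\nu_lx_l)$, $\nu\in\{0,1,\dots\}^d$, form an orthonormal basis on the cube. Let $P_t$ multiply the coefficient of $c_\nu$ by $e^{-\pi^2|\nu|^2t}$. Let $P_{t,J}$ do the same and also delete the terms with $|\nu|^2>J$.

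**Lemma 2.** *If $h$ is $L$-Lipschitz, then so is $P_th$, and for all $\gamma>0$,*

$$P\{|h(X)-P_th(X)|>\gamma\}\le2e^{-\gamma^2/(4tL^2)}, \tag{2}$$

$$\pi\sqrt J\,\|P_th-P_{t,J}h\|_2\le\|\nabla(P_th-P_{t,J}h)\|_2\le Le^{-\pi^2Jt}. \tag{3}$$

*Proof.* Extend $h$ to be even and 2-periodic in each coordinate. The extension is $L$-Lipschitz, and $P_th(x)=\mathbb E\,h(x+\sqrt{2t}\,\xi)$ for a standard Gaussian vector $\xi$. Thus $P_th$ is $L$-Lipschitz.

For (2), we may assume by mollification that $h$ is smooth, and by evenness that $X$ is uniform on $[-1,1]^d$. We have

$$P_th(x)-h(x)=\sqrt{2t}\int_0^1\mathbb E\big[\xi\cdot\nabla h(x+a\sqrt{2t}\,\xi)\big]\,da.$$

Modulo the period, $X+a\sqrt{2t}\,\xi$ is independent of $\xi$. Jensen's inequality therefore gives $\mathbb E\exp\{\lambda(P_th-h)(X)\}\le e^{\lambda^2tL^2}$ for all real $\lambda$, and (2) follows. Inequality (3) follows from Parseval's identity and $\|\nabla h\|_2\le L$. □

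**Theorem 1.** *Under Assumptions 1 and 2, let $J=\lceil32K\rceil$, $t=\kappa^2/(288L^2\ell)$, $\alpha=\epsilon+\kappa/2$, and*

$$W_n^i(x)=\frac1n\sum_{|\nu|^2\le J}e^{-\pi^2|\nu|^2t}c_\nu(x)c_\nu(X^i). \tag{4}$$

*Then (DDC-CCP) is valid whenever*

$$n\ge\frac{72N}{\rho\kappa^2}\binom{d+J}{J}.$$

*Proof.* Suppose that $|M_n(u;X)-h_u(X)|\le\kappa/2$ for all $u$. Then every accepted decision is feasible at level $\epsilon$, and every decision feasible at level $\epsilon+\kappa$ is accepted. Hence the method succeeds.

Fix $u$ and split the error into three terms:

$$M_n(u;\cdot)-h_u=(P_th_u-h_u)+(P_{t,J}h_u-P_th_u)+(M_n(u;\cdot)-P_{t,J}h_u).$$

We bound the probability that each exceeds $\kappa/6$ in absolute value. For the first, (2) gives $2e^{-2\ell}\le\rho/(4N)$. For the second, (3) and Markov's inequality give

$$\frac{36L^2}{\pi^2J\kappa^2}e^{-2\pi^2Jt}\le e^{-2\ell}\le\frac{\rho}{8N}.$$

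The third has at most $\binom{d+J}{J}$ nonzero coefficients, each with mean zero and variance at most $1/n$. Markov's inequality gives $36\binom{d+J}{J}/(n\kappa^2)\le\rho/(2N)$. A union bound completes the proof. □

**Remark 1.** *The sum in (4) equals the sum of the coefficients of $z^0,\dots,z^J$ in*

$$\prod_{l\in[d]}\Big(1+2\sum_{1\le j\le\sqrt J}e^{-\pi^2j^2t}\cos(\pi jx_l)\cos(\pi jX^i_l)\,z^{j^2}\Big).$$

*Each weight can therefore be computed in $O(dJ^{3/2})$ operations.*

### 4.2 A Lower Bound for All Methods

**Theorem 2.** *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2,*

$$n^*\ge c\exp\{c\min\{d,K\}\}.$$

*Proof.* Let $m=\min\{d,\lfloor K/10^5\rfloor\}$. If $m<102^2$, the claim follows from $n^*\ge1$ when $c$ is small. Otherwise, apply Lemma 1 and select $N'=\lceil4\rho/\delta\rceil\le N$ decisions. Set $h_u=0$ for the others.

For each selected $u$, draw an independent uniform shift $a_u\in[0,1]^m$ and put

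$$z_u(x)=\big(1-4\operatorname{dist}(x_l-a_{u,l},\mathbb Z)\big)_{l\in[m]}.$$

This map is 4-Lipschitz. Its value is uniform on $[-1,1]^m$ when either $x$ or $a_u$ is uniform and the other is fixed. Let $h_u=\epsilon-\kappa\pm\Delta(z_u)$, with an independent fair sign for each decision and each cell. Every such instance satisfies Assumption 1.

Consider the event that some $z_u(X)$ lies in the core, while no $z_u(X)$ shares a cell with any of the corresponding points $z_u(X^i)$. Its probability is at least $1-(1-\delta)^{N'}-N'n2^{-m/2}$. On this event, the signs at $X$ remain fair given $X$, the shifts, and the data. Any answer $u\in\mathcal U$ is then infeasible with conditional probability at least $1/2$. The answer $\bot$ also fails with conditional probability at least $1/2$, because a positive sign in the core gives reliability $\epsilon+\kappa$. A valid method must therefore satisfy

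$$2\rho\ge1-(1-\delta)^{N'}-N'n2^{-m/2}.$$

If $\delta\le4\rho$, then $N'\le8\rho/\delta$ and $1-(1-\delta)^{N'}\ge1-e^{-4\rho}\ge3\rho$. If $\delta>4\rho$, then $N'=1$ and $\delta-2\rho\ge\delta/2$. In both cases,

$$n\ge\delta2^{m/2}/8\ge e^{-102\sqrt m}\,2^{m/2}/8,$$

which proves the claim. □

**Corollary 1.** *Fix $L,\epsilon,\kappa,\rho$ satisfying Assumption 2, and let $N$ depend on $d$. Then $\log n^*=o(d)$ if and only if $\log N=o(\sqrt d)$. In that case, $\log n_{\rm w}=o(d)$ as well.*

*Proof.* If $\log N=o(\sqrt d)$, then $J=o(d)$, and $\log\binom{d+J}{J}\le J\log(e(1+d/J))=o(d)$. Theorem 1 applies. Otherwise, $K/d$ is bounded away from zero along a subsequence, and Theorem 2 applies. □

### 4.3 Continuous Decisions

The square of the decision dimension does not come from integrality.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, with $\mathcal U\subset\mathbb R^{d_u}$ compact.*

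*(i) Let $\mathcal U$ have diameter $\theta$, let $f$ be continuous, and let every $G(\cdot,y)$ be $L_G$-Lipschitz. Fix $\lambda>0$, and take the dataset size of Theorem 1 with $N=\lceil(1+4L_G\theta/\lambda)^{d_u}\rceil$. With probability at least $1-\rho$, one obtains an answer that is feasible at level $\epsilon$ and costs no more than any $u$ with $P\{G(u,Y)+\lambda\le0\mid X\}\ge\epsilon+\kappa$.*

*(ii) Let $\epsilon\ge1/2$ and $\kappa\le\min\{L/2,(1-\epsilon)/50\}$. There are a polytope $\mathcal U$ and a joint linear chance constraint for which every valid method needs $c\exp\{c\min\{d,(Ld_u/\kappa)^2\}\}$ data points, where $c>0$ is absolute.*

*Proof.* For (i), cover $\mathcal U$ by at most $N$ closed balls of radius $\lambda/(2L_G)$, and select a cheapest point of $\mathcal U$ in each. Every $u$ has a representative $u'$ with $f(u')\le f(u)$ and $G(u',\cdot)\le G(u,\cdot)+\lambda$. Apply Theorem 1 to the representatives.

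For (ii), random sign vectors and Hoeffding's inequality give $N=\lfloor e^{d_u/400}\rfloor$ unit vectors $v_j$ with pairwise inner products at most $0.1$. Let $\mathcal U$ be their convex hull, and let $f=0$. The caps $\{u\in\mathcal U:v_j\cdot u>0.8\}$ are disjoint, and $|u|^2\le0.8$ outside them. Impose the constraints

$$v_j\cdot u\le0.8+Y_j\quad(j\in[N]),\qquad B(1-\xi\cdot u)\le0.$$

Here $Y_j$ is Bernoulli with conditional mean $h_j(X)$. The vector $\xi$ is standard Gaussian and $B$ is Bernoulli with mean $w=(1-\epsilon)/0.86$, both independent of everything else.

Put $\varrho(r)=1-w\Phi(1/r)$, which is increasing. The reliability of $u$ is $h_j(x)\varrho(|u|)$ in cap $j$, and $\varrho(|u|)$ outside the caps. Moreover, $\varrho(\sqrt{0.8})<\epsilon$ and $\varrho(1)\ge\epsilon+\kappa$.

Thus a feasible $u$ lies in a cap with $h_j\ge\epsilon/\varrho(1)$. Conversely, $v_j$ is feasible at level $\epsilon+\kappa$ whenever $h_j\ge(\epsilon+\kappa)/\varrho(1)$. Since $B$ and $\xi$ can be simulated, a valid method yields one for the finite problem with level $\epsilon/\varrho(1)$ and tolerance $\kappa/\varrho(1)\le2\kappa$. These parameters satisfy Assumption 2, so Theorem 2 applies. □

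## 5 Dataset Size with Many Features

In this section, $d\to\infty$ while $N,L,\epsilon,\kappa,\rho$ are fixed. Constants may depend on these parameters unless they are called absolute.

The *state* of a decision $u$ is *low* if $h_u(X)<\epsilon$, *high* if $h_u(X)\ge\epsilon+\kappa$, and *intermediate* otherwise. Our lower bounds show that a method learns almost nothing about the states, and then use the following observation.

**Lemma 3.** *Suppose that, conditionally on information that determines $\hat u$, the states are independent. Suppose also that each is low with conditional probability at least $1/2$ and high with conditional probability at least $2\rho/N$. Then, with probability at least $7\rho/4$, either $\hat u$ is low, or $\hat u=\bot$ and some decision is high. In both cases $\hat u$ fails.*

*Proof.* The conditional probability is at least $\min\{1/2,1-e^{-2\rho}\}\ge7\rho/4$. □

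### 5.1 Nonnegative Weights

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $1-\Phi(16\kappa/L)\ge2\rho/N$. Then $n_+\ge e^{c'd}$ for some $c'>0$ and all large $d$.*

The extra condition holds when $K\ge K_0$. Indeed, either $\ell\ge200$ and $1-\Phi(16)\ge2e^{-\ell}$, or $L/\kappa\ge200$ and the left-hand side exceeds $1/4$.

*Proof.* Let $v(x)=\sqrt{12/d}\,(x_l-1/2)_{l\in[d]}$. Draw independent standard Gaussian vectors $A_u$ and uniform variables $B_u\in(0,\kappa)$, and set

$$h_u(x)=\operatorname{clip}\big(\epsilon-B_u+\tfrac L4A_u\cdot v(x)\big).$$

With probability $1-o(1)$, all $h_u$ are $L$-Lipschitz and $|v(X)|\ge1/2$. Generate $Y^i_u$ by comparing $h_u(X^i)$ with an independent uniform variable.

Write $A_u=A_u^\circ+\zeta_ue$, where $e=v(X)/|v(X)|$ and $A_u^\circ\perp e$. The $\zeta_u$ are independent standard normal variables, independent of the $A_u^\circ$ and of all the other random inputs. Put $\tau=\rho\kappa/(2NL)$ and suppose that $n\le e^{\tau^2d/12}$. By Hoeffding's inequality, $\max_i|e\cdot v(X^i)|\le\tau$ except with probability $2ne^{-\tau^2d/6}=o(1)$.

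Let $I_u(b)$ indicate acceptance of $u$ when the data are generated with $(A_u^\circ,b)$ in place of $(A_u,B_u)$. Since the weights are nonnegative, $I_u$ is nonincreasing. For the same reason, on the event above, the actual acceptance indicator lies between the two values $I_u(B_u\pm L\tau|\zeta_u|/4)$. The function $I_u$ is independent of $B_u$, so these two values differ with probability at most $L\tau/\kappa$.

Except with probability $\rho/2+o(1)$, the answer thus equals the one determined by the $I_u(B_u)$, which does not involve $\zeta$. When $|v(X)|\ge1/2$, decision $u$ is low if $\zeta_u\le0$ and high if $\zeta_u\ge16\kappa/L$. By Lemma 3, the average failure probability is at least $5\rho/4-o(1)$. Hence the method is not valid. □

### 5.2 Real Weights and Statistical Queries

We use two published facts.

**Fact 1** ([28]). *The standardized sum of $D$ i.i.d. uniform variables is within $O(D^{-1/2})$ of the standard normal distribution in total variation.*

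**Fact 2** ([8, 12]). *Let $Q$ be the distribution of $n$ independent Bernoulli variables with mean $b\in(0,1)$, and let $\eta\in(0,1)$. There is an integer $r=r(b,\eta)$ with the following property. For every halfspace indicator $I$ on $\{0,1\}^n$, there are polynomials $p_-\le I\le p_+$ of degree at most $r$ with $\mathbb E_Q[p_+-p_-]\le\eta$.*

These polynomials have $L_1(Q)$ norm at most 2. By hypercontractivity [25, Chapter 10], their $L_2(Q)$ norms are bounded in terms of $b$ and $\eta$ alone.

Assume $K\ge K_0$, and take $H$ from Lemma 1 with $m=\lfloor K/10^5\rfloor$. Give each decision $m$ blocks of $D=\lfloor d/(Nm)\rfloor$ features, with all blocks disjoint. Let $\Phi_D$ be the distribution function of $D^{-1/2}\sum_{l\in[D]}(2X_l-1)$. This variable is log-concave with variance $1/3$, so its density is at most $\sqrt3$ [21, Lemma 5.5].

For $\omega\in\{-1,1\}^d$, define $z_u^\omega(x)\in[-1,1]^m$ by

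$$z^\omega_{u,j}(x)=2\Phi_D\Big(D^{-1/2}\sum_{l\in\text{block }(u,j)}\omega_l(2x_l-1)\Big)-1.$$

The map $z_u^\omega$ is 8-Lipschitz, and $z_u^\omega(X)$ is uniform. Our instance is

$$h_u=b+g_u^\omega,\qquad g_u^\omega=H(z_u^\omega),\qquad b=\epsilon-\kappa, \tag{5}$$

with $\omega$ uniformly random. It satisfies Assumption 1. By Lemma 1, each decision is low with probability at least $1/2$ and high with probability $\delta/2\ge2\rho/N$.

**Lemma 4.** *Let $\omega$ and $\omega'$ be independent. Outside an event of probability $\beta_d\le2Nme^{-\sqrt D/2}$, the following hold for every $u$:*

*(i) The distribution of $(z_u^\omega(X),z_u^{\omega'}(X))$ is within $O(d^{-1/4})$ of uniform in total variation.*

*(ii) $|\mathbb E_X[g_u^\omega g_u^{\omega'}]|=O(d^{-m/40})$.*

*Proof.* Outside such an event, Hoeffding's inequality gives $|\sum_l\omega_l\omega_l'|\le D^{3/4}$ on every block. Fix a block. Its two normalized sums are $A+B$ and $A-B$, where $A$ and $B$ are independent sums over the indices at which the signs agree and disagree. Both have variance $1/6+O(D^{-1/4})$. By Fact 1, the pair $(A+B,A-B)$ is within $O(D^{-1/4})$ of a product distribution, and hence of the product of its own marginals.

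Thus $(z^\omega_{u,j},z^{\omega'}_{u,j})$ has distribution $\mu+\mu_j$, where $\mu$ is uniform on the square and the signed measure $\mu_j$ has norm $O(d^{-1/4})$. Independence of the blocks gives (i).

For (ii), integrate $H(z)H(z')$ against $\prod_j(\mu+\mu_j)$ and expand the product. Consider the term that uses $\mu_j$ exactly for $j\in T$. It vanishes if $|T|\le m/10$, by Lemma 1(iii). Otherwise it is $O(d^{-|T|/4})$. □

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $K\ge K_0$. There is an absolute constant $c>0$ such that, for all large $d$,*

$$d^{cK}\le n_{\rm w}\le d^{33K}.$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, apply a weight method with $n\le d^{m/50}$ to (5). Let $\mathcal F$ be generated by $X,X^1,\dots,X^n$ and the randomness of the method.

Fix $u$, and write $Z=(Z^i(u))_{i\in[n]}$ and $g^\omega=g_u^\omega$. Given $\mathcal F$, acceptance of $u$ is a halfspace indicator $I(Z)$. Fix one of the three states. Let $\varphi^\omega(X)$ be its indicator, and let $\bar\varphi$ be its mean, which does not depend on $\omega$.

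With $v=b(1-b)$, the functions $\chi_T(z)=\prod_{i\in T}(z_i-b)/\sqrt v$ form an orthonormal basis of $L_2(Q)$. Define

$$a_T:=\mathbb E[\varphi^\omega(X)\chi_T(Z)\mid\mathcal F]=v^{-|T|/2}\,\mathbb E_\omega\Big[\varphi^\omega(X)\prod_{i\in T}g^\omega(X^i)\Big].$$

Since the feature vectors are independent,

$$\mathbb E\,a_T^2=\mathbb E_{\omega,\omega'}\Big[\mathbb E_X[\varphi^\omega\varphi^{\omega'}]\,\big(\mathbb E_X[g^\omega g^{\omega'}]/v\big)^{|T|}\Big].$$

Lemma 4(i) gives $\mathbb E\,a_\emptyset^2\to\bar\varphi^2$, so $a_\emptyset\to\bar\varphi$ in $L_2$. For every fixed $r$, Lemma 4(ii) gives

$$\mathbb E\sum_{1\le|T|\le r}a_T^2\le\sum_{j=1}^rC^jn^j\big(d^{-jm/40}+\beta_d\big)\to0.$$

Expand the polynomials of Fact 2 in the basis $\chi_T$. Since $\varphi^\omega\ge0$, the Cauchy–Schwarz inequality yields

$$\big|\mathbb E[\varphi^\omega(X)I(Z)\mid\mathcal F]-a_\emptyset\,\mathbb E_QI\big|\le\eta+C(b,\eta)\Big(\sum_{1\le|T|\le r}a_T^2\Big)^{1/2}.$$

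Let $d\to\infty$ and then $\eta\to0$. We find that, given $\mathcal F$, the state of $u$ has its unconditional distribution and is independent of the acceptance indicator, up to an expected total variation error of $o(1)$.

These pairs are conditionally independent across $u$, because they use disjoint parts of $\omega$ and conditionally independent responses. Lemma 3 now gives an average failure probability of at least $7\rho/4-o(1)$. Hence $n_{\rm w}>d^{m/50}\ge d^{K/10^7}$ for large $d$. □

The same instance defeats statistical-query methods, which may use the responses adaptively.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that $K\ge K_0$. There are absolute constants $c,C>0$ and a constant $c'>0$ such that, for all large $d$:*

*(i) Some valid statistical-query method uses $N$ queries of tolerance $d^{-CK}$.*

*(ii) No valid statistical-query method uses at most $e^{c'\sqrt d}$ queries of tolerance $\tau\ge d^{-cK}$.*

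*Proof.* The sum in (4) is bounded by $2^J\binom{d+J}{J}$ in absolute value. One rescaled query therefore gives $P_{t,J}h_u(X)$ within $\kappa/6$, and the proof of Theorem 1 gives (i).

For (ii), let $\tau\ge d^{-m/100}$, and let $\mathbb E_0$ refer to the instance with all $h_u\equiv b$. The likelihood ratio of (5) with respect to this instance is

$$\Lambda_\omega(x,y)=\prod_u\big(1+g_u^\omega(x)(y_u-b)/v\big).$$

Because the blocks are disjoint,

$$\mathbb E_0[(\Lambda_\omega-1)(\Lambda_{\omega'}-1)]=\prod_u\big(1+\mathbb E_X[g_u^\omega g_u^{\omega'}]/v\big)-1.$$

This quantity is always bounded by a constant. For large $d$, it is at most $\tau^2/2$ outside the event of Lemma 4.

Fix a query $\psi$. Let $\Omega$ be the set of $\omega$ with $\mathbb E_0[\psi(\Lambda_\omega-1)]>\tau$, and let $\beta$ be its probability. By the Cauchy–Schwarz inequality,

$$\beta^2\tau^2\le\mathbb E_0\Big[\big(\mathbb E_\omega[\mathbb 1_\Omega(\Lambda_\omega-1)]\big)^2\Big]\le\beta^2\tau^2/2+O(\beta_d).$$

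Hence $\beta\le e^{-2c'\sqrt d}$ for a suitable $c'>0$. The same holds for $-\psi$.

Now answer $\mathbb E_0\psi$ whenever this is admissible. For fixed $X$ and fixed randomness of the method, the answers $\mathbb E_0\psi$ generate a fixed list of queries. All of them are admissible except for a fraction $2e^{-c'\sqrt d}$ of the $\omega$. Thus, with probability $1-o(1)$, the output equals a function of $X$ and of the method's randomness. The convergence of $a_\emptyset$ in the proof of Theorem 4, together with Lemma 3, shows that such an output fails with probability at least $7\rho/4-o(1)$. □

### 5.3 Unrestricted Methods

We now show that the exponent in Theorems 4 and 5 is not forced by a lack of information.

**Theorem 6.** *Under Assumptions 1 and 2, let $k=\lceil3K/\ell\rceil$. There is a constant $C$, independent of $d$, such that $n^*\le Cd^k$.*

The method fits a nonlinear function of boundedly many polynomials, each with $O(d^k)$ coefficients. We will show that the residual has approximately Gaussian tails with variance $O(L^2/k)$. The proof uses compactness and gives no explicit value of $C$.

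A *cosine polynomial* is a finite sum $q(x)=\sum_{\nu\in\mathbb Z^d}a_\nu e^{i\pi\nu\cdot x}$ whose coefficients are real and invariant under sign changes of the coordinates of $\nu$. The *order* of $\nu$ is the size of its support, and its *energy* is $|\nu|^2$. The order and energy of $q$ are the largest that occur in it.

**Definition 4.** *The class $\mathcal G_r$ consists of the functions $\Psi(q_1,\dots,q_r)$, where $\Psi:\mathbb R^r\to[0,1]$ is $r$-Lipschitz, and each $q_a$ is a cosine polynomial with order at most $k$, energy at most $r$, and $\|q_a\|_2\le1$.*

These classes increase with $r$. For fixed $r$ and $\tau>0$, the class $\mathcal G_r$ contains a $\tau$-net in $L_2$ of cardinality $e^{O(d^k)}$. Indeed, each $q_a$ ranges over a ball of dimension $O(d^k)$. Moreover, $(q_1,\dots,q_r)$ leaves the ball of radius $T$ with probability at most $r/T^2$, and on that ball the functions $\Psi$ have a finite uniform net.

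For $p<\infty$ and a cosine polynomial $q$ of energy at most $E$, we have

$$\|q\|_p+\|\nabla q\|_p\le C(p,E)\|q\|_2 \tag{6}$$

in every dimension. The bound on $\|q\|_p$ follows from hypercontractivity of the heat semigroup on products of circles [1, Chapter 5]. The gradient bound follows by applying it to $q$, $\nabla^2q$, and $|\nabla q|^2=\frac12\nabla^2(q^2)-q\nabla^2q$, where $\nabla^2$ is the Laplacian.

For the next two lemmas, fix a sequence of dimensions $d_j$. All limits in $j$ are taken along one free ultrafilter. A *polynomial sequence* is a sequence of cosine polynomials on $[0,1]^{d_j}$ with bounded energy and bounded $L_2$ norm. We suppress $j$ and identify sequences whose difference tends to zero in $L_2$. Closures refer to the seminorms $\lim(\|q\|_p+\|\nabla q\|_p)$, $p<\infty$. Multiplication is continuous by Hölder's inequality.

Let $\mathcal H_{s,E}$ consist of the sequences whose frequencies all have order $s$ and energy $E$. With the inner product $\lim\mathbb E[qq']$, it is an ultraproduct of Hilbert spaces, and hence a Hilbert space. By (6), its Hilbert norm is equivalent to each of the seminorms with $p\ge2$.

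For $q\in\mathcal H_{s,E}$ with $s\ge1$, put $\operatorname{Inf}_l(q)=\sum_{\nu_l\ne0}a_\nu^2$. Define a matrix by $A_q[v,\beta]=a_{v+\beta}$ when $v$ and $\beta$ are nonzero with disjoint supports, and by zero otherwise. We call $q$ *primitive* if

$$\lim\|A_q\|_{\rm op}=0\quad\text{and}\quad\lim\max_l\operatorname{Inf}_l(q)=0.$$

The primitive elements form a subspace. A *coordinate* is a sequence of the form $\cos(\pi x_{l_j})$.

**Lemma 5.** *Every polynomial sequence of order at most $s$ lies in the closed algebra $\mathcal A_s$ generated by the constants, the coordinates, and the primitive elements of order at most $s$.*

*Proof.* We use induction on $s$, the case $s=0$ being clear. It suffices to find a subspace of $\mathcal H_{s,E}\cap\mathcal A_s$ whose orthogonal complement in $\mathcal H_{s,E}$ consists of primitive elements.

For $s=1$, the space is zero unless $E$ is a square. Take the span of the sequences $\cos(\pi\sqrt E\,x_{l_j})$, which are polynomials in coordinates. If $q$ is orthogonal to this span, choosing $l_j$ of largest influence shows that all influences tend to zero. Also $A_q=0$.

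For $s\ge2$, take the span of the order-$s$ parts of the products $\varphi\psi$, where $\varphi\in\mathcal H_{s_1,E_1}$, $\psi\in\mathcal H_{s-s_1,E-E_1}$, and $0<s_1<s$. These parts come from frequencies with disjoint supports, so they lie in $\mathcal H_{s,E}$. The rest of each product has lower order. By induction, the span lies in $\mathcal A_s$.

Let $q$ be orthogonal to it. The matrix $A_q$ is a direct sum of boundedly many blocks, indexed by the order and energy of $v$. Its rows and columns are invariant under sign changes. The top singular vectors of a nonzero block are therefore the coefficients of cosine polynomials $\varphi,\psi$ of unit norm. The norm of the block is $\mathbb E[q\varphi\psi]$, which tends to zero.

Finally, $\operatorname{Inf}_l(q)$ is the sum of the squared norms of the at most $2\sqrt E$ nonzero rows with $v$ supported on $\{l\}$. Hence $q$ is primitive. □

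The next lemma uses the Gaussian criterion of [24].

**Lemma 6.** *Let $\zeta_a\in\mathcal H_{s_a,E_a}$ be finitely many orthonormal primitive elements, and let $\theta_c$ be finitely many coordinates. Then, in every $L_p$ with $p<\infty$,*

$$\nabla\zeta_a\cdot\nabla\zeta_b\to\pi^2E_a\mathbb 1\{a=b\},\qquad\nabla\zeta_a\cdot\nabla\theta_c\to0. \tag{7}$$

*In the limiting distribution of $(\theta,\zeta)$, the vector $\zeta$ is standard Gaussian and independent of $\theta$.*

*Proof.* By (6), it suffices to prove (7) in $L_2$. The second limit follows from $\|\partial_l\zeta_a\|_2^2\le\pi^2E_a\operatorname{Inf}_l(\zeta_a)$.

For the first, let $q,q'$ be primitive with coefficients $a_\nu,a'_\nu$, and let $E$ be the energy of $q$. The mean of $\nabla q\cdot\nabla q'$ is $\pi^2E\,\mathbb E[qq']$. Its coefficient at $w\ne0$ is

$$-\pi^2\sum_{\nu+\nu'=w}(\nu\cdot\nu')a_\nu a'_{\nu'}.$$

Write $\nu=v+\beta$ and $\nu'=v'-\beta$, where $v,v'$ are the restrictions to the support of $w$. Boundedly many pairs $(v,v')$ contribute to each $w$. The factor $\nu\cdot\nu'=v\cdot v'-E+|v|^2$ is bounded and does not depend on $\beta$. The variance is therefore at most a constant times

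$$\sum_{v\cdot v'\ne0}a_v^2(a'_{v'})^2+\sum_{(v,v')\ne(0,0)}\Big(\sum_{\beta\ne0}a_{v+\beta}\,a'_{v'+\beta}\Big)^2,$$

where the support of $\beta$ avoids those of $v$ and $v'$.

The first sum is at most $\sum_l\operatorname{Inf}_l(q)\operatorname{Inf}_l(q')$, which tends to zero. For the second, put $B[v',\beta]=a'_{v'+\beta}$ for disjoint supports, and zero otherwise. This matrix has bounded Frobenius norm. The terms with $v\ne0$ sum to $\|A_qB^\top\|_F^2\le\|A_q\|_{\rm op}^2\|B\|_F^2$, which tends to zero. The terms with $v'\ne0$ are handled symmetrically. This proves (7).

For smooth $F$ with bounded gradient, integration by parts gives

$$\pi^2E_a\,\mathbb E[\zeta_aF(\theta,\zeta)]=\mathbb E\big[\nabla\zeta_a\cdot\nabla(F(\theta,\zeta))\big].$$

By (7), the limiting distribution satisfies $\mathbb E[\zeta_aF]=\mathbb E[\partial_{\zeta_a}F]$. Its characteristic function $\phi(t',t)$ thus satisfies $\partial_{t_a}\phi=-t_a\phi$, so $\phi(t',t)=\phi(t',0)e^{-|t|^2/2}$. □

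**Lemma 7.** *Let $\sigma=L/(\pi\sqrt{k+1})$, $\gamma>0$, and $\eta\in(0,1)$. For every $r$ there is $R=R(r)\ge r$, independent of $d$, with the following property. If $h:[0,1]^d\to[0,1]$ is $L$-Lipschitz and $g\in\mathcal G_r$ satisfies*

$$\|h-g\|_2^2\le\inf_{g'\in\mathcal G_R}\|h-g'\|_2^2+\eta^4, \tag{8}$$

*then*

$$P\{|h(X)-g(X)|\ge\gamma+3\eta\}\le2e^{-\gamma^2/(2\sigma^2)}+2\eta^2.$$

*Proof.* Otherwise, choose a counterexample $(d_j,h_j,g_j)$ for each $R=j\ge r$. Write $\|\cdot\|=\lim\|\cdot\|_2$, and fix $\tau\in(0,1)$. By (6), expectations of continuous functions of polynomial growth in finitely many polynomial sequences pass to the limit.

By Lemma 2, with $t$ small and then $J$ large, the sequence $p=P_{t,J}h$ satisfies $\|h-p\|\le\tau$ and $\|(|\nabla p|-L)_+\|\le\tau$. The outer functions of the $g_j$ are equicontinuous, so they converge uniformly on compact sets. Apply Lemma 5 to $p$ and to the inner polynomials of $g$, and orthonormalize the primitive elements that occur within each $\mathcal H_{s,E}$.

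We obtain coordinates $\theta$ and orthonormal primitive elements $(\zeta',\zeta'')$, where those in $\zeta'$ have order at most $k$ and those in $\zeta''$ have order greater than $k$. With $\xi=(\theta,\zeta')$, we also obtain a polynomial $F(\xi,\zeta'')$ and a continuous $[0,1]$-valued function $\Psi(\xi)$ such that

$$\|h-F\|\le2\tau,\qquad\|(|\nabla_xF|-L)_+\|\le2\tau,\qquad\|g-\Psi\|\le\tau.$$

Each element of $\zeta''$ has energy at least $k+1$. The chain rule and (7) give $|\nabla_xF|^2\ge\pi^2(k+1)|\nabla_{\zeta''}F|^2$, up to an error that tends to zero in $L_1$. Hence

$$\|(|\nabla_{\zeta''}F|-\sigma)_+\|\le\tau. \tag{9}$$

Let $F_0(\xi)$ be the standard Gaussian average of $F$ over $\zeta''$. In the limiting distribution, condition on $\xi$ and realize $\zeta''$ as $B_1$, for a Brownian motion $B$. The Clark–Ocone formula [23, Section 1.3] states that

$$F-F_0=\int_0^1\mathbb E[\nabla_{\zeta''}F\mid\xi,B_t]\cdot dB_t.$$

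Split the gradient into its projection onto the ball of radius $\sigma$ and a remainder. The first stochastic integral has quadratic variation at most $\sigma^2$. By (9), the second has $L_2$ norm at most $\tau$. In the limiting distribution, we therefore have

$$P\{|F-F_0|\ge\gamma+\eta\}\le2e^{-\gamma^2/(2\sigma^2)}+\tau^2/\eta^2. \tag{10}$$

Next, project $\xi$ onto a large ball, apply $F_0$, and clip the result. After rescaling the inner polynomials, this gives an element of $\mathcal G_{R'}$ for some fixed $R'$, within $\tau$ of $\operatorname{clip}F_0$. Since $h\in[0,1]$, inequality (8) gives $\|h-g\|^2\le(\|h-F_0\|+\tau)^2+\eta^4$. By Lemma 6, $F-F_0$ is orthogonal in the limit to $F_0-\Psi$. Thus

$$\|F_0-\Psi\|^2=\|F-\Psi\|^2-\|F-F_0\|^2\le\eta^4+O(\tau). \tag{11}$$

Finally, bound the indicator of $[\gamma+3\eta,\infty)$ by a $[0,1]$-valued, $(1/\eta)$-Lipschitz function that vanishes below $\gamma+2\eta$. Replace $h-g$ by $F-\Psi$, and apply (10), (11), and Markov's inequality. This gives

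$$\lim P\{|h-g|\ge\gamma+3\eta\}\le2e^{-\gamma^2/(2\sigma^2)}+\eta^2+O(\tau/\eta^2).$$

For small $\tau$, this contradicts the choice of the counterexamples. □

*Proof of Theorem 6.* Take $\gamma=3\kappa/8$, so that $\gamma^2/(2\sigma^2)\ge2\ell$. Choose $\eta\le\kappa/24$ with $(2N+1)\eta^2\le\rho/2$. Put $\tau=\eta^4/5$ and $T=\lceil N/\tau\rceil$. Define $r_0=1$ and $r_{a+1}=R(r_a)$ for $a<T$. Choose increasing $\tau$-nets $\mathcal N_a\subset\mathcal G_{r_a}$ with $\log|\mathcal N_T|=O(d^k)$.

Consider the empirical squared errors

$$S_u(g)=\frac1n\sum_{i\in[n]}\big(Z^i(u)-g(X^i)\big)^2.$$

The mean of $S_u(g)$ is $\|h_u-g\|_2^2$ plus a term independent of $g$. By Hoeffding's inequality, some $n=O(d^k)$ ensures that, with probability at least $1-\eta^2$, all $S_u(g)$ with $g\in\mathcal N_T$ are within $\tau$ of their means.

The quantity $\sum_u\min_{\mathcal N_a}S_u$ lies in $[0,N]$ and is nonincreasing in $a$. Choose the first $a<T$ for which it drops by at most $\tau$ at the next step, and let $g_u$ minimize $S_u$ over $\mathcal N_a$. On the event above,

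$$\|h_u-g_u\|_2^2\le\min_{g\in\mathcal N_{a+1}}\|h_u-g\|_2^2+3\tau\le\inf_{g\in\mathcal G_{r_{a+1}}}\|h_u-g\|_2^2+5\tau.$$

This is (8). By Lemma 7, $\max_u|h_u(X)-g_u(X)|\le\kappa/2$ except with probability at most $2Ne^{-2\ell}+(2N+1)\eta^2\le\rho$. Return the cheapest $u$ with $g_u(X)\ge\epsilon+\kappa/2$, or $\bot$ if there is none. As in Theorem 1, this method is valid. □

## 6 Conclusions

Under uniform features and Lipschitz reliabilities, the worst-case data requirement of a contextual chance-constrained program depends on how $d$ compares with $\log^2N$. Below the threshold, the weighted approximation of [27] avoids exponential dependence on $d$ once its weights may change sign. Above it, no method does. For fixed large $N$ and growing $d$, the signed weights have the best order of exponent among weight methods and among methods that make polynomially many statistical queries. An unrestricted method improves that exponent by a factor of order at least $\log N$.

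Our upper bounds use the known distribution of the features, and the method of Theorem 6 is not computationally efficient. The computational lower bound is specific to the statistical-query model. Our hard instances have joint constraints with at least $N$ rows, and we do not know whether the quadratic exponent persists for a single linear chance constraint. It would also be useful to treat unknown feature distributions and to obtain an explicit constant in Theorem 6.
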